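# Sparse Dictionaries in Wide ReLU Networks at Positive Temperature: Sharp Error, Pruned Width and Identification of Every Finite Teacher

Claude

*Autonomous unpublished manuscript*

## Abstract

We describe the equilibrium of noisy gradient training for wide two-layer ReLU networks with a linear skip connection, in the mean-field ($\mu$P) scaling. Both layers are trained and the weights are unbounded. The inputs are Gaussian in dimension $d\ge5$, and the target is an arbitrary network with $S$ neurons. No orthogonality, minimum separation or dual-certificate condition is assumed.

First, we identify the limit of the Gibbs law as the width $N$ grows. Second, at temperature $\lambda\to0$ the squared prediction error is asymptotic to a constant times $S\lambda^{(2d+1)/(d+2)}$, and the constant does not depend on the teacher. Third, in the plain network the number of neurons that must survive pruning is of exact order $N\lambda^{2(d-1)/(d+8)}$. Fourth, in the weight-normalized network this number is exactly $S$ at every small fixed temperature. One student neuron grows for each teacher neuron, and the others are contiguous to an independent sample. The dimension threshold in the fourth result is sharp.

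**Keywords.** Mean-field Langevin dynamics; identifiability; sparse-dictionary decomposition; pruning; condensation.

**MSC 2020 classification.** Primary: 68T07. Secondary: 49J45, 60F10, 82B26.

## 1 Introduction

### 1.1 The gap between entropy and sparsity

Noisy gradient descent with weight decay on a wide two-layer network is governed by the free energy
$$\mathcal F_\lambda(\mu)=\tfrac12\|f_\mu-f^*\|^2+\lambda\,\mathrm{KL}(\mu\|\pi).$$
Here $\mu$ is the law of a neuron, $f_\mu$ is its mean output and $\pi$ is Gaussian. Xodarev (2026) proposed that the equilibrium is a sparse dictionary: finitely many atoms carry the predictor, they identify the target, and their number controls the error.

As that paper notes, every law of finite free energy has a density, so $\mu$ itself has no atoms. Three questions remain. How many neurons of a trained network carry its output? Do they identify the neurons of the target? How does the error depend on the size of the target?

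### 1.2 The contribution

We answer these questions for every finite teacher under Gaussian inputs in dimension $d\ge5$. Sparsity is measured by the *pruned width* $N_\delta$. This is the least number of trained neurons that reproduce $f^*$ within $\delta$ once the others are deleted.

Theorem A is preparatory. It identifies the wide limit $f_\lambda$ of the predictor and the wide limit $\mu_\lambda$ of the neuron law.

Theorem B shows that the error counts the teacher's neurons:
$$\|f_\lambda-f^*\|^2\sim \mathrm{const}\cdot S\,\lambda^{(2d+1)/(d+2)}.$$
The weights of the teacher and the angles between its neurons do not enter the leading term. Meanwhile $\mu_\lambda$ converges to the untrained law $\pi$.

Theorem C shows that in the plain network $N_\delta\asymp N\lambda^{2(d-1)/(d+8)}$. The surviving neurons cluster at the teacher's directions.

Theorem D shows that with weight normalization $N_\delta=S$, below a temperature that does not depend on the width. The predictor then differs from $f_{\mu_\lambda}$, and $\mathcal F_\lambda$ has no minimizer.

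### 1.3 The common profile

At low temperature the dual variable of $\mathcal F_\lambda$ breaks into $S$ spikes of width $h=\lambda^{1/(d+2)}$. After rescaling, each spike converges to the same radial function, which solves a variational problem on $\mathbb R^{d-1}$. Since $h\to0$, the spikes do not interact. This is why no assumption on the teacher is needed.

The main technical result, Proposition 5.1, says that each spike is uniformly strongly concave near its top. It supplies the non-degeneracy that support-recovery theorems usually assume.

### 1.4 Relation to the literature

The free-energy description is due to Mei, Montanari and Nguyen (2018). Convergence rates were proved by Nitanda, Wu and Suzuki (2022) and Chizat (2022). The closest rigorous work is by Shang, Wakayama, Lecué and Suzuki (2026). They prove low-temperature concentration near the teacher's directions on a compact parameter space, with finite samples. We treat the population risk with unbounded weights, where a vanishing fraction of the neurons can carry the output, and we obtain matching upper and lower bounds. Liang, Jacobs and Montúfar (2026) prove alignment along finitely many directions for finite data sets.

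Without noise, weight decay gives a total-variation penalty. Support recovery is then known under a non-degenerate certificate (Duval and Peyré, 2015; Del Grande, Brune and Carioni, 2026) and for orthogonal teachers (Akiyama and Suzuki, 2021). That penalty counts directions. It cannot count neurons, because splitting a neuron into parallel copies costs nothing.

Outlier neurons in Bayesian ReLU networks were predicted with methods of statistical physics by van Meegen and Sompolinsky (2024). See also *Two-Fluid Kernel Renormalization* (2026).

Theorem A is a penalized form of the generalized I-projection of Csiszár (1984). The energy accounting in Section 4 is in the spirit of concentration-compactness (Lions, 1984). Section 6.2 adapts the one-big-jump principle for conditioned heavy-tailed sums (Armendáriz and Loulakis, 2011). No result of Xodarev (2026) is used.

### 1.5 Organization

Section 2 fixes the model. Sections 3–6 prove Theorems A–D. Section 7 compares the two architectures, and Section 8 lists open problems. The appendices contain the kernel estimates and two analytic lemmas.

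## 2 Notation and the mean-field setup

### 2.1 Data and architectures

Let $x\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $H$ be the corresponding $L^2$ space, with norm $\|\cdot\|$. We have $2\,\mathrm{ReLU}(z)=|z|+z$, and even functions are orthogonal to linear ones. An unpenalized linear skip connection can therefore be minimized out or integrated out. This leaves the activation $|z|$, which we use from now on.

Put $k=d-1$. Let $\Omega=\mathbb S^{k}/\pm$ be the space of directions, with uniform probability $\tau$. Set $\phi_\omega(x)=|\langle\omega,x\rangle|$, so that $\|\phi_\omega\|=1$ and $\|\phi_\omega-\phi_{\omega'}\|\le\operatorname{dist}(\omega,\omega')$. We consider two kinds of neuron.

- **Plain:** $\theta=(a,w)$ and $T(\theta)=a|\langle w,\cdot\rangle|$. Put $A=a|w|$ and $q=d$.
- **Normalized** (Salimans and Kingma, 2016): $\theta=(a,\gamma,w)$ and $T(\theta)=a|\gamma\langle w,\cdot\rangle|/|w|$. Put $A=a|\gamma|$ and $q=1$.

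In both cases $T=A\phi_\omega$, where $\omega$ is the direction of $w$. We call $A$ the *amplitude*.

The reference law $\pi$ is the standard Gaussian law of $\theta$. Other layerwise variances only rescale $f^*$ and $\lambda$. Under $\pi$, the amplitude is symmetric and independent of $\omega\sim\tau$. Its Laplace transform is
$$M(t)=\mathbb E_\pi e^{tA}=(1-t^2)^{-q/2}\quad(|t|<1),\qquad M(t)=\infty\quad(|t|\ge1).$$
With $p=1+q/2$,
$$M'(t)=qt(1-t^2)^{-p},\qquad \mathbb E_\pi|A|e^{tA}\le C(1-|t|)^{-p},\qquad M''(t)\le C(1-|t|)^{-p-1}.\tag{2.1}$$

### 2.2 The Gibbs law

The network is $f_N=N^{-1}\sum_{i\le N}T(\theta_i)$, and $f_\mu=\int T\,d\mu$. The Langevin dynamics
$$d\theta_i=-\tfrac N2\nabla_{\theta_i}\|f_N-f^*\|^2\,dt-\lambda\theta_i\,dt+\sqrt{2\lambda}\,dB_i$$
has the Gibbs law
$$P_N\propto\exp\Big(-\frac N{2\lambda}\|f_N-f^*\|^2\Big)\,\pi^{\otimes N}.$$
All probabilistic results concern $P_N$ as $N\to\infty$ with $\lambda$ fixed. The pruned width is
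$$N_\delta=\min\Big\{|I|:\ \Big\|\frac1N\sum_{i\in I}T(\theta_i)-f^*\Big\|\le\delta\Big\}.$$

### 2.3 The dual problem

For a finite signed measure $m$ on $\Omega$, write $\Phi m=\int\phi_\omega\,m(d\omega)$. For $g\in H$, put $\eta_g(\omega)=\langle g,\phi_\omega\rangle$. The functions $\eta_g$ form the reproducing kernel Hilbert space $\mathcal H$ of
$$K(w,w')=\mathbb E|\langle w,x\rangle||\langle w',x\rangle|.$$
By Appendix A, $\Phi$ is injective and $\mathcal H$ is the Sobolev space $H^s(\Omega)$ with $s=(k+3)/2$. Define
$$Z(g)=\int M(\eta_g)\,d\tau,\qquad D(g)=\log Z(g)+\tfrac\lambda2\|g\|^2-\langle g,f^*\rangle.$$

### 2.4 Hypothesis labels and conventions

**H1. Finite teacher.** $f^*=\Phi\nu^*$, where $\nu^*=\sum_{j=1}^Sc_j\delta_{\omega_j^*}$, $S\ge1$, all $c_j\ne0$, and the $\omega_j^*\in\Omega$ are distinct.

**H2. Dimension.** $d\ge5$.

We write $\varsigma_j=\operatorname{sgn}c_j$ and $h=\lambda^{1/(k+3)}$. Constants $c,C>0$ may depend on $d$ and the teacher. They do not depend on $\lambda$ unless this is stated. $B_r$ is the closed centered ball in $\mathbb R^k$. We fix a smooth, radial, nonincreasing $\chi$ equal to $1$ on $B_1$ and $0$ outside $B_2$, and put $\chi_r=\chi(\cdot/r)$.

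## 3 Theorem A: the wide limit of the Gibbs law

**Theorem A.** *Assume H1 and let $\lambda>0$. Then $D$ has a unique minimizer $g_\lambda$. Put $\eta=\eta_{g_\lambda}$, $Z=Z(g_\lambda)$, and*
$$f_\lambda=f^*-\lambda g_\lambda,\qquad d\mu_\lambda=Z^{-1}e^{A\eta(\omega)}d\pi.$$

1. *We have $\inf\mathcal F_\lambda=-\lambda D(g_\lambda)$. In $P_N$-probability, $f_N\to f_\lambda$ and the empirical law of the neurons converges weakly to $\mu_\lambda$.*
2. *We have $|\eta|\le1$ and $f_\lambda=\Phi\rho_\lambda=f_{\mu_\lambda}+\Phi\nu_\lambda$, where*
$$\rho_\lambda=Z^{-1}M'(\eta)\,\tau+\nu_\lambda$$
*is a finite signed measure, $\eta\rho_\lambda\ge0$, and $\nu_\lambda$ is supported on the $\tau$-null set $\{|\eta|=1\}$.*
3. *If $q\ge d-3$, then $\max|\eta|<1$, $\nu_\lambda=0$, and $P_N\le C_\lambda\mu_\lambda^{\otimes N}$ for all $N$.*

*Proof.* Define $Z_R$ and $D_R$ by restricting $\pi$ to $\{|A|\le R\}$. Each $D_R$ is smooth and $\lambda$-strongly convex, and $D_R\uparrow D$. Let $g_R$ be its minimizer and $m_R\le0$ its minimum. For $R'>R$,
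$$m_{R'}\ge D_R(g_{R'})\ge m_R+\tfrac\lambda2\|g_{R'}-g_R\|^2.$$
Hence $g_R$ converges to some $g_\lambda$, and $D_R(g_\lambda)\le\lim m_{R'}\le\inf D$ for every $R$. So $g_\lambda$ minimizes $D$ and $m_R\to D(g_\lambda)$. Uniqueness follows from strong convexity.

Let $\mu_R\propto e^{\langle g_R,T\rangle}1_{|A|\le R}\,\pi$. Stationarity gives $f_{\mu_R}=f^*-\lambda g_R\to f_\lambda$. Also
$$\mathrm{KL}(\mu_R\|\mu_\lambda)=\langle g_R-g_\lambda,f_{\mu_R}\rangle+\log Z-\log Z_R(g_R)\to0.$$
Expanding the square gives
$$\mathcal F_\lambda(\mu)=-\lambda D(g_\lambda)+\tfrac12\|f_\mu-f_\lambda\|^2+\lambda\,\mathrm{KL}(\mu\|\mu_\lambda),\tag{3.1}$$
$$P_N=\mathcal Z_N^{-1}\exp\Big(-\frac N{2\lambda}\|f_N-f_\lambda\|^2\Big)\mu_\lambda^{\otimes N},\tag{3.2}$$
where $\mathcal Z_N\le1$ is the normalizing constant. Evaluating (3.1) at $\mu_R$ gives the infimum. Jensen's inequality under $\mu_R^{\otimes N}$ gives
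$$-\frac1N\log\mathcal Z_N\le\mathrm{KL}(\mu_R\|\mu_\lambda)+\frac1{2\lambda}\Big(\|f_{\mu_R}-f_\lambda\|^2+\frac{R^2}N\Big).$$
Thus $\mathcal Z_N=e^{-o(N)}$. The first convergence in (1) now follows from (3.2). The second follows from (3.2) and Hoeffding's inequality for bounded test functions.

For (2), $Z<\infty$ shows that $\{|\eta|\ge1\}$ is null, so $|\eta|\le1$ by continuity. Let $\rho_R$ be the $\omega$-marginal of $A\,\mu_R$. Then $\Phi\rho_R=f_{\mu_R}$, and $\eta_{g_R}\rho_R\ge0$ by symmetry of $A$. These measures are bounded in total variation, since
$$\tfrac12\int|A|\,d\mu_R\le\mathrm{KL}(\mu_R\|\pi)+\log\mathbb E_\pi e^{|A|/2}$$
and the right side is bounded. Let $\rho_\lambda$ be a weak limit point. We have $\eta_{g_R}\to\eta$ uniformly. On compact subsets of $\{|\eta|<1\}$, the density of $\rho_R$ therefore converges uniformly to $Z^{-1}M'(\eta)$. This proves (2).

Put $\zeta_\lambda=\nu^*-\rho_\lambda$. Then $\lambda g_\lambda=\Phi\zeta_\lambda$, so $\|g_\lambda\|=\|\eta\|_{\mathcal H}$ and
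$$\lambda\eta=\int K(\cdot,\omega)\,\zeta_\lambda(d\omega),\qquad \lambda\langle\eta,\psi\rangle_{\mathcal H}=\int\psi\,d\zeta_\lambda\quad(\psi\in\mathcal H).\tag{3.3}$$

For (3), note that $\eta$ is $C^2$ because $K$ is. If $|\eta(\omega_0)|=1$, then $|M'(\eta)|\ge c_\lambda\operatorname{dist}(\cdot,\omega_0)^{-q-2}$ near $\omega_0$. This is not integrable when $q+2\ge k$. Hence $\max|\eta|<1$ and $f_\lambda=f_{\mu_\lambda}$. Jensen's inequality then gives $\mathcal Z_N\ge\exp(-\frac1{2\lambda}\int A^2d\mu_\lambda)$. ∎

## 4 Theorem B: the error counts the teacher's neurons

**Theorem B.** *Assume H1 and H2. There is a constant $J_*>0$, depending only on $d$ and the architecture, such that as $\lambda\to0$,*
$$\inf\mathcal F_\lambda=\lambda\sum_j|c_j|-(J_*+o(1))\,S\,\lambda^{\frac{2d+1}{d+2}},$$
$$\|f_\lambda-f^*\|^2=\Big(\frac{2(d-1)}{d+2}J_*+o(1)\Big)\,S\,\lambda^{\frac{2d+1}{d+2}}.$$
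*Moreover, $\mu_\lambda\to\pi$ in total variation.*

### 4.1 Blow-up coordinates

Choose a base point $o\in\Omega$, which may depend on $h$, and rotate it to the first coordinate axis. For $y\in\mathbb R^k$ put
$$w_h(y)=(1,hy),\qquad n_h(y)=|w_h(y)|,\qquad \omega_h(y)=\pm w_h(y)/n_h(y).$$
In these coordinates $d\tau=v\,h^kn_h^{-d}\,dy$, where $v=1/\operatorname{vol}\Omega$.

The *blow-up* of a function $\psi$ on $\Omega$ is $n_h\cdot(\psi\circ\omega_h)$. For compactly supported $\varphi$ on $\mathbb R^k$, let $\varphi^h$ be the function on $\Omega$ whose blow-up is $\varphi$, extended by zero. Write $U_h$ for the blow-up of $\eta$. Define measures $\rho_h$ and $\zeta_h$ on $\mathbb R^k$ by
$$\int\varphi\,d\rho_h=h^{-k}\int\varphi^h\,d\rho_\lambda,\qquad \int\varphi\,d\zeta_h=h^{-k}\int\varphi^h\,d\zeta_\lambda.$$
The absolutely continuous part of $\rho_h$ has density
$$vZ^{-1}n_h^{-d-1}M'(U_h/n_h).\tag{4.1}$$

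**Lemma 4.1 (Rescaling).** *There is $\kappa>0$, depending only on $d$, such that the form*
$$Q(U,V)=\kappa\int(-\Delta)^{s/2}U\,(-\Delta)^{s/2}V\,dy$$
*has the following property. Suppose that $h\to0$ and*
$$h^3\|\psi_h\|_{\mathcal H}^2+h^{-k}\|\psi_h\|_{L^2(\tau)}^2\le C.\tag{4.2}$$
*Then along a subsequence the blow-ups of $\psi_h$ converge in $C^1_{\rm loc}$ to some $U\in H^s(\mathbb R^k)$. For every compactly supported $\varphi\in H^s$,*
$$h^3\langle\psi_h,\varphi^h\rangle_{\mathcal H}\to Q(U,\varphi),$$
*and the family $\varphi^h$ itself satisfies (4.2).*

The proof is in Appendix B. We write $Q(U)=Q(U,U)$. Note that $Q(U(\cdot/r))=r^{-3}Q(U)$.

### 4.2 The profile

Define
$$J(U)=\tfrac12Q(U)+v\int_{\mathbb R^k}(M(U)-1)\,dy,\qquad J_*=\inf\{J(U):U\in H^s,\ U(0)=1\}.$$
Under H2 we have $2k/q>3/2$ for both architectures. Choose $\beta$ strictly between these numbers. The function $(1-|y|^\beta)\chi_{1/2}$ lies in $H^s$ because $\beta>3/2$. It has finite $J$ because $\beta q/2<k$. Hence $J_*<\infty$.

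Put
$$\mathcal E_\lambda=D(g_\lambda)+\sum_j|c_j|=\log Z+\tfrac\lambda2\|\eta\|_{\mathcal H}^2+\sum_j|c_j|\big(1-\varsigma_j\eta(\omega_j^*)\big).\tag{4.3}$$
All three terms on the right are nonnegative.

**Proposition 4.2.** *The problem defining $J_*$ has a unique minimizer $U$, and $U$ is radial. As $\lambda\to0$:*

1. *$h^{-k}\mathcal E_\lambda\to SJ_*$ and $h^3\|\eta\|_{\mathcal H}^2\to SQ(U)$.*
2. *At the base point $\omega_j^*$, we have $U_h\to\varsigma_jU$ in $C^1_{\rm loc}$. For compactly supported $\varphi\in H^s$,*
$$\int\varphi\,d\zeta_h\to\varsigma_jQ(U,\varphi).\tag{4.4}$$
3. *$|U(y)|<1$ for $y\ne0$. For each $r>0$ there is $c>0$ such that, for small $\lambda$, $|\eta|\le1-c$ outside the $S$ caps $\omega_h(B_r)$ based at the $\omega_j^*$.*

*Proof. Upper bound.* Let $\varphi\in H^s$ have compact support, $\varphi(0)=1$ and $J(\varphi)<\infty$. Let $\psi$ be the sum over $j$ of the functions $\varsigma_j\varphi^h$ based at $\omega_j^*$. Lemma 4.1, applied at each base point, gives $h^3\|\psi\|_{\mathcal H}^2\to SQ(\varphi)$. Since $n_h\ge1$,
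$$\int(M(\psi)-1)\,d\tau\le Svh^k\int(M(\varphi)-1)\,dy.$$
Testing $D$ with the $g$ of least norm such that $\eta_g=\psi$ gives $\limsup h^{-k}\mathcal E_\lambda\le SJ(\varphi)$. For any competitor $V$, we have $\chi_RV\to V$ in $H^s$ and $M(\chi_RV)\le M(V)$. Therefore
$$\limsup h^{-k}\mathcal E_\lambda\le SJ_*.\tag{4.5}$$

*Lower bound.* By (4.3) and (4.5), $Z=1+O(h^k)$ and $\varsigma_j\eta(\omega_j^*)\to1$. Since $M(t)-1\ge t^2/2$, the function $\eta$ satisfies (4.2). Pass to a subsequence along which its blow-up at each $\omega_j^*$ converges to some $\varsigma_jU_j$. Then $U_j(0)=1$. Fatou's lemma gives
$$\liminf h^{-k}\log Z\ge\sum_jv\int(M(U_j)-1)\,dy.\tag{4.6}$$
Next use $\|\eta\|_{\mathcal H}^2\ge2\langle\eta,\psi\rangle_{\mathcal H}-\|\psi\|_{\mathcal H}^2$ with $\psi=\sum_j\varsigma_j(\chi_RU_j)^h$. Letting $h\to0$ and then $R\to\infty$ gives
$$\liminf h^3\|\eta\|_{\mathcal H}^2\ge\sum_jQ(U_j).$$
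Thus $\sum_jJ(U_j)\le SJ_*$. Each $U_j$ is therefore a minimizer, and both lower bounds are attained as limits. Strict convexity makes the minimizer unique, hence radial. This proves (1) and the convergence in (2). Since $\lambda h^{-k}=h^3$, (4.4) follows from (3.3) and Lemma 4.1.

*Proof of (3).* Suppose $|U(y_0)|=1$ with $y_0\ne0$. Near $y_0$ the measure $\zeta_h=-\rho_h$ has one sign, so its mass there is bounded by (4.4). By (4.1) and Fatou's lemma, $|M'(U)|$ is integrable near $y_0$. But $U$ is radial and $C^1$, so $|M'(U(y))|\ge c\,\big||y|-|y_0|\big|^{-p}$. Since $p>1$, this is a contradiction.

Now suppose that $|\eta(o_h)|\to1$ along a sequence of points outside the caps. By (2) and the preceding paragraph, $\operatorname{dist}(o_h,\omega_j^*)/h\to\infty$ for every $j$. The blow-up at $o_h$ has a nonzero subsequential limit. It adds a positive term to the right side of (4.6), contradicting (4.5). ∎

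### 4.3 Proof of Theorem B

By Theorem A, $\inf\mathcal F_\lambda=\lambda\sum|c_j|-\lambda\mathcal E_\lambda$ and $\|f_\lambda-f^*\|^2=\lambda^2\|\eta\|_{\mathcal H}^2$. Also
$$\lambda h^k=\lambda^2h^{-3}=\lambda^{(2d+1)/(d+2)}.$$
We have $J_*>0$ because $U\ne0$. Differentiating $J(U(\cdot/r))$ at $r=1$ gives $Q(U)=2kJ_*/(k+3)$. Both expansions now follow from Proposition 4.2(1).

Finally, the Hellinger affinity of $\mu_\lambda$ and $\pi$ equals $Z^{-1/2}\int M(\eta/2)\,d\tau$. This is at least $Z^{-1/2}$, which tends to $1$. ∎

## 5 Theorem C: the sparse dictionary of the plain network

**Theorem C.** *Assume H1 and H2, and take the plain architecture. Put*
$$\vartheta=\lambda^{2(d-1)/(d+8)}.$$
*For each $\delta\in(0,\|f^*\|)$ there are $c,C,\lambda_0>0$ such that for every $\lambda<\lambda_0$, with $P_N$-probability tending to one,*
$$c\,\vartheta N\le N_\delta\le C\,\vartheta N.$$
*The upper bound is achieved by neurons with $|A_i|\ge c/\vartheta$ whose directions lie within $C\lambda^{(d+2)/(d+8)}$ of a teacher direction.*

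### 5.1 Convexity near a teacher direction

This subsection applies to both architectures. Take the base point $\omega_j^*$. Replacing $f^*$ by $-f^*$ if necessary, assume $c_j>0$. The rescaled gap between $\eta$ and $1$ is
$$u_h=n_h-U_h=n_h\cdot(1-\eta\circ\omega_h)\ge0.$$

Write $x=(x_1,x')$ and $X(y)=x_1+h\langle y,x'\rangle$. Define
$$L_h(y,z)=h^{-3}\big(\mathbb E|X(y)||X(z)|-\langle w_h(y),w_h(z)\rangle\big).$$
By Appendix A, $L_h$ is bounded in $C^{2,1}_{\rm loc}(\mathbb R^{2k})$. It converges in $C^2_{\rm loc}$ to $L(y-z)$, where $L(y)=\frac2{3\pi}|y|^3$. Its Taylor remainder in $z$ is
$$\begin{aligned}R_h(y,z)&=L_h(y,z)-L_h(y,0)-\langle z,\nabla_zL_h(y,0)\rangle\\&=h^{-3}\,\mathbb E\Big[|X(y)|\,\big(|X(z)|-\operatorname{sgn}(x_1)X(z)\big)\Big].\end{aligned}\tag{5.1}$$
The second factor in the expectation is nonnegative, so **$R_h$ is convex in $y$**. On bounded sets $0\le R_h\le C|z|^2$, and $\nabla_yR_h(\cdot,z)$ is $C|z|$-Lipschitz.

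The student places a mass of order $h^{-k}$ near the origin, which rules out a direct $C^2$ estimate for $U_h$. Formula (5.1) shows that the uncontrolled term has a favorable sign.

**Proposition 5.1.** *There are $0<r<\varepsilon$ and $c,C>0$ such that the following hold for small $\lambda$.*

1. *$\rho_h\ge0$ on $B_{2\varepsilon}$, and its absolutely continuous part has density $\asymp u_h^{-p}$ on $B_r$. Moreover,*
$$\rho_h(B_r)=c_jh^{-k}+O(1),\qquad\int_{B_r}z\,d\rho_h=O(1),\qquad\rho_h(B_{2\varepsilon}\setminus B_r)=O(1).$$
2. *On $B_r$,*
$$u_h=V_h+\int R_h(\cdot,z)\chi_\varepsilon(z)\,\rho_h(dz),$$
*where $V_h$ is $c$-strongly convex and has a $C$-Lipschitz gradient.*

*In particular, $u_h$ is $c$-strongly convex on $B_r$. Its minimizer $y_h$ on $B_r$ tends to $0$.*

*Proof.* Fix $r_0$ such that $U>0$ on $B_{2r_0}$. For small $h$ we then have $\rho_h\ge0$ and $\zeta_h=c_jh^{-k}\delta_0-\rho_h$ on this ball. By Proposition 4.2(3), on compact subsets of $\mathbb R^k\setminus\{0\}$ the measure $\rho_h$ has a density converging uniformly to $\varrho=vM'(U)$. Hence (4.4) gives
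$$Q(U,\varphi)=-\int\varphi\varrho\,dy\tag{5.2}$$
for $\varphi\in H^s$ compactly supported away from $0$. Part (1) follows, for any $r<\varepsilon\le r_0$, from (4.1) and from (4.4) with $\varphi=\chi_\varepsilon$ and $\varphi=z\chi_\varepsilon$.

*Step 1: the far field is smooth.* Put
$$F_h=U_h-\int L_h(\cdot,z)\chi_{r_0}(z)\,\zeta_h(dz).$$
Let $y\in B_{r_0/2}$, and let $\partial$ be a partial derivative in $y$ of order three or four. By (3.3),
$$\partial F_h(y)=\langle\eta,\psi\rangle_{\mathcal H},\qquad \psi(\omega)=\big(1-\chi_{r_0}(\omega_h^{-1}(\omega))\big)\,\partial K(w_h(y),\omega),$$
where the cutoff is extended by zero to $\Omega$.

The function $\psi$ vanishes within distance $ch$ of $\omega_j^*$. By (A.2), $|\nabla^m\psi|\le C_mh^3\operatorname{dist}(\cdot,\omega_j^*)^{-m}$ for all $m$. In a dyadic partition of unity, the piece of $\psi$ at distance $\asymp t$ therefore has $H^s$ norm at most $Ch^3t^{k/2-s}=Ch^3t^{-3/2}$. Summing over $t\ge ch$ gives $\|\psi\|_{\mathcal H}\le Ch^{3/2}$. Since $\|\eta\|_{\mathcal H}\le Ch^{-3/2}$, we obtain $|\partial F_h|\le C$.

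*Step 2: the near field.* For $\varepsilon\le r_0$ define
$$m_{h,\varepsilon}=\int\chi_\varepsilon\,d\zeta_h,\qquad b_{h,\varepsilon}=\int z\chi_\varepsilon\,d\zeta_h,\qquad E_{h,\varepsilon}=\int R_h(\cdot,z)\chi_\varepsilon(z)\,\rho_h(dz).$$
Since $R_h(\cdot,0)=0$, we have the exact decomposition
$$U_h=G_{h,\varepsilon}+\langle b_{h,\varepsilon},\nabla_zL_h(\cdot,0)\rangle-E_{h,\varepsilon},\tag{5.3}$$
$$G_{h,\varepsilon}=m_{h,\varepsilon}L_h(\cdot,0)-\int L_h(\cdot,z)(\chi_{r_0}-\chi_\varepsilon)(z)\,\rho_h(dz)+F_h.$$
By (4.4), $m_{h,\varepsilon}\to m_\varepsilon:=Q(U,\chi_\varepsilon)$. Also $b_{h,\varepsilon}\to0$, because $U$ is even. By (4.4), Cauchy–Schwarz and scaling,
$$\int|z|^2\chi_\varepsilon\,d\rho_h\to-Q(U,|z|^2\chi_\varepsilon)\le C\sqrt\varepsilon.$$

Thus (5.3) shows that $F_h$ is bounded on $B_{r_0/2}$. By Step 1 it is bounded in $C^4$, so along a subsequence it converges in $C^3$ to some $F$. Then $G_{h,\varepsilon}$ converges in $C^2$ to
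$$G_\varepsilon=m_\varepsilon L-L*\big((\chi_{r_0}-\chi_\varepsilon)\varrho\big)+F,$$
and (5.3) gives
$$0\le G_\varepsilon-U\le C\sqrt\varepsilon\quad\text{on }B_{r_0/2}.\tag{5.4}$$
Letting $\varepsilon\to0$ shows that $F$ is radial and independent of the subsequence.

*Step 3: $m_\varepsilon>0$ for small $\varepsilon$.* Write
$$Q(U)=m_\varepsilon+Q\big(U,(U-1)\chi_\varepsilon\big)+Q\big(U,(1-\chi_\varepsilon)U\big).$$
The middle term tends to zero by Lemma C.1. The last term is at most zero: apply (5.2) to $(\chi_R-\chi_\varepsilon)U$, use $U\varrho\ge0$, and let $R\to\infty$. Hence $\liminf m_\varepsilon\ge Q(U)>0$. Fix $\varepsilon_0\le r_0$ with $m_{\varepsilon_0}>0$.

*Step 4: non-degeneracy.* We have $\Delta L=\kappa_1|y|$ with $\kappa_1>0$. By (5.2), $m_\varepsilon=m_{r_0}+\int(\chi_{r_0}-\chi_\varepsilon)\varrho$. Therefore
$$\begin{aligned}\Delta G_\varepsilon(y)-\Delta G_\varepsilon(0)={}&\kappa_1m_{r_0}|y|+\Delta F(y)-\Delta F(0)\\&+\kappa_1\int\big(|y|+|z|-|y-z|\big)(\chi_{r_0}-\chi_\varepsilon)\varrho\,dz.\end{aligned}$$
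By the triangle inequality, this expression does not decrease as $\varepsilon$ decreases. At $\varepsilon_0$ it equals $\kappa_1m_{\varepsilon_0}|y|+o(|y|)$, because $G_{\varepsilon_0}-m_{\varepsilon_0}L$ is radial and $C^3$ near $0$. So it is nonnegative on one fixed ball for all $\varepsilon\le\varepsilon_0$.

Suppose $\Delta G_\varepsilon(0)\ge0$ for all $\varepsilon\le\varepsilon_0$. Then all these $G_\varepsilon$ are subharmonic on that ball, and by (5.4) so is $U$. This is impossible, since $U$ has a strict maximum at $0$.

Fix $\varepsilon$ with $\Delta G_\varepsilon(0)<0$. By radial symmetry, $\nabla^2G_\varepsilon(0)$ is a negative multiple of the identity. Hence there is $r<\varepsilon/2$ such that $\nabla^2G_{h,\varepsilon}\le-2cI$ on $B_r$ for small $h$. The gradient of the middle term in (5.3) has Lipschitz constant $o(1)$, and $n_h$ is convex. So $V_h=u_h-E_{h,\varepsilon}$ satisfies (2).

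Finally, $y_h\to0$ because $u_h\to1-U$ uniformly on $B_r$. ∎

### 5.2 The core of a spike

Now take the plain architecture. Then $p=(k+3)/2$, and Theorem A(3) gives $u_h>0$ and $\nu_\lambda=0$. Put
$$\alpha=\frac{k+9}{2(k+3)}>\frac12,\qquad\text{so that}\qquad\vartheta^{-\alpha}=h^{-k}.$$

**Lemma 5.2.** *The convex sets $C_t=\{y\in B_r:u_h(y)\le t\}$ satisfy*
$$(\operatorname{diam}C_t)^3\,|C_t|\le Ct^{1+p}.$$

*Proof.* We may assume $|C_t|>0$. Let $y_1\in C_t$ have maximal norm, and let $y_2\in C_t$ be farthest from $y_1$. Put $l=|y_1-y_2|\ge\frac12\operatorname{diam}C_t$ and $e=(y_1-y_2)/l$. Since $|y_2|\le|y_1|$, we have $\langle e,y_1\rangle\ge l/2$. Consider the second difference
$$\mathsf Df=f(y_1)+f(y_2)-2f\big(\tfrac{y_1+y_2}2\big),$$
which is nonnegative for convex $f$.

We claim that $\mathsf DR_h(\cdot,z)\ge cl^3$ whenever $|z-y_1|\le l/100$. In (5.1), restrict the expectation to the event
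$$|x'-e|\le\tfrac1{10},\qquad\langle x'-e,y_1\rangle\ge0,\qquad \tfrac{hl}8\le X(y_1)\le\tfrac{hl}4.$$
This event has probability at least $chl$. On it $x_1<0$, and $X$ is negative at $y_2$ and at the midpoint. Hence $\mathsf D|X|=2X(y_1)\ge hl/4$. Also $X(z)\ge hl/10$, so the second factor in (5.1) is at least $hl/5$. This proves the claim.

The set $y_1+(C_t-y_1)/100$ lies in $C_t$, consists of such points $z$, and has $\rho_h$-mass at least $ct^{-p}|C_t|$. Proposition 5.1(2) now gives $2t\ge\mathsf Du_h\ge cl^3t^{-p}|C_t|$. ∎

**Lemma 5.3.** *For small $\lambda$ and all $t>0$,*
$$\rho_h(B_r\cap\{u_h>t\})\le Ct^{-\alpha},\qquad\int_{B_r}|z|\,d\rho_h\le C\vartheta^{-2/(k+3)},\qquad\min_{B_r}u_h\ge c\vartheta.$$

*Proof.* Put $W_t=t^{-p}|C_t|$. Lemma 5.2 and $|C_t|\le C(\operatorname{diam}C_t)^k$ give $W_t\le Ct^{-\alpha}$. Also $W_t\le C\rho_h(B_r)\le C\vartheta^{-\alpha}$. The shell $C_t\setminus C_{t/2}$ has mass at most $CW_t$. Summing over dyadic levels proves the first bound.

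Lemma 5.2 also gives $W_t\operatorname{diam}C_t\le Ct^{1/3}W_t^{2/3}$. Every nonempty $C_t$ contains $y_h$, and $2\alpha>1$. Hence
$$\int_{B_r}|z-y_h|\,d\rho_h\le C\sum_{t\text{ dyadic}}t^{1/3}\max(t,\vartheta)^{-2\alpha/3}\le C\vartheta^{(1-2\alpha)/3}=C\vartheta^{-2/(k+3)}.$$
Since $\int_{B_r}z\,d\rho_h=O(1)$, the quantity $|y_h|\rho_h(B_r)$ obeys the same bound. This proves the second claim.

By Proposition 5.1(2), $\nabla u_h$ is therefore Lipschitz with constant $C\vartheta^{-2/(k+3)}$. Put $u_0=u_h(y_h)$. Then $u_h\le2u_0$ on a ball about $y_h$ of radius $c\,u_0^{1/2}\vartheta^{1/(k+3)}$. Comparing the mass of this ball with the total mass gives
$$u_0^{-3/2}\vartheta^{k/(k+3)}\le C\vartheta^{-\alpha}.$$
Since $\alpha+k/(k+3)=3/2$, we conclude that $u_0\ge c\vartheta$. ∎

### 5.3 Proof of Theorem C

Outside the $S$ caps, Proposition 4.2(3) gives $|\eta|\le1-c$. The $|\rho_\lambda|$-mass of that region is thus at most $C\|\eta\|_{L^2(\tau)}\le Ch^{k/2}$. Proposition 5.1(1) and Lemma 5.3 give
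$$\int(1-|\eta|)^{-p}\,d\tau\le C,\qquad1-|\eta|\ge c\vartheta.\tag{5.5}$$
By (2.1), it follows that $\int|A|\,d\mu_\lambda\le C$ and $\int A^2\,d\mu_\lambda\le C/\vartheta$. By Theorem A(3), laws of large numbers under $\mu_\lambda^{\otimes N}$ also hold under $P_N$.

*Lower bound.* Suppose the neurons in $I$ reproduce $f^*$ within $\delta$. By Cauchy–Schwarz, with probability tending to one,
$$(\|f^*\|-\delta)^2\le\frac{|I|}N\cdot\frac1N\sum_{i\le N}A_i^2\le\frac{C|I|}{\vartheta N}.$$

*Upper bound.* For $\Lambda\ge1$, let $\Omega_\Lambda$ be the set of directions that satisfy $1-|\eta|\le\Lambda\vartheta$ and lie within $\Lambda\lambda^{(d+2)/(d+8)}$ of a teacher direction. We have $h^{k+1}\vartheta^{-2/(k+3)}=\lambda^{(d+2)/(d+8)}$. So Lemma 5.3 and Markov's inequality give
$$|\rho_\lambda|(\Omega\setminus\Omega_\Lambda)\le C(\Lambda^{-\alpha}+\Lambda^{-1}+h^{k/2}).$$
This bounds the norm of the mean output of the neurons with direction outside $\Omega_\Lambda$.

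Put $R=(\Lambda^2\vartheta)^{-1}$. By (5.5), the neurons with $\omega\in\Omega_\Lambda$ and $|A|\le R$ have mean output of norm at most
$$R\int_{\Omega_\Lambda}M(\eta)\,d\tau\le R\Lambda\vartheta\int(1-|\eta|)^{-p}\,d\tau\le C/\Lambda.$$
Keep the neurons with $\omega\in\Omega_\Lambda$ and $|A|>R$. Their $\mu_\lambda$-probability is at most $C/R=C\Lambda^2\vartheta$. Take $\Lambda$ large and then $\lambda$ small. Since $f_\lambda\to f^*$, their mean output is within $\delta/2$ of $f^*$. The law of large numbers finishes the proof. ∎

## 6 Theorem D: one student neuron for each teacher neuron

**Theorem D.** *Assume H1 and H2, and take the normalized architecture. There are $C,\lambda_0>0$ such that the following hold for every $\lambda<\lambda_0$.*

1. *The measure $\nu_\lambda$ has exactly $S$ atoms: $\nu_\lambda=\sum_j\hat c_j\delta_{\hat\omega_j}$, with*
$$|\hat c_j-c_j|\le C\lambda^{\frac{d-1}{d+2}},\qquad\operatorname{dist}(\hat\omega_j,\omega_j^*)\le C\lambda^{\frac d{d+2}}.$$
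2. *Under $P_N$, the $S$ neurons of largest $|A_i|$ can be labeled $i_1,\dots,i_S$ so that $(A_{i_j}/N,\omega_{i_j})\to(\hat c_j,\hat\omega_j)$ in probability.*
3. *The law of the other $N-S$ neurons is contiguous to $\mu_\lambda^{\otimes(N-S)}$. Their largest absolute amplitude is $O_P(N^{2/(d-2)})$.*

*Consequently, for each sufficiently small $\delta>0$ and all $\lambda<\lambda_0(\delta)$, we have $P_N(N_\delta=S)\to1$.*

*H2 is necessary. If $2\le d\le4$, then $\max_i|A_i|=O_P(\log N)$ at every temperature.*

### 6.1 The atoms

Here $p=3/2$. Proposition 5.1 gives $u_h(y)\ge\frac c2|y-y_h|^2$ on $B_r$. Since $k\ge4$, the function $|y|^{-3}$ is locally integrable. The absolutely continuous part of $\rho_h$ therefore has bounded mass on $B_r$.

The total mass on $B_r$ is $c_jh^{-k}+O(1)$, and the singular part lives on $\{u_h=0\}\subseteq\{y_h\}$. So it is a single atom at $y_h$, of mass $c_jh^{-k}+O(1)$. The first-moment bound in Proposition 5.1(1) then gives $|y_h|\le Ch^k$. By Proposition 4.2(3), $|\eta|<1$ outside the caps. Undoing the rescaling gives errors $Ch^k$ in the weight and $Ch^{k+1}$ in the direction. This proves part (1).

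### 6.2 The finite network

Fix $\lambda<\lambda_0$, and let constants depend on $\lambda$ from now on. Write $\mu=\mu_\lambda$. Strong convexity and $\eta\in C^2$ give
$$1-|\eta(\omega)|\asymp\operatorname{dist}(\omega,\{\hat\omega_1,\dots,\hat\omega_S\})^2.\tag{6.1}$$

The vectors $e_j=\varsigma_j\phi_{\hat\omega_j}$ are linearly independent, because $\Phi$ is injective. Choose $\ell_j\in H$ with $\langle\ell_j,\Phi\nu_\lambda\rangle=3$ and $\langle\ell_j,e_i\rangle=-1$ for $i\ne j$. Choose disjoint balls $O_j$ about the $\hat\omega_j$ so small that, for all $\omega_i\in O_i$ and $t\in\mathbb R^S$,
$$\varsigma_i\eta(\omega_i)>0,\qquad\langle\ell_j,\varsigma_i\phi_{\omega_i}\rangle\le0\ \ (i\ne j),\qquad\Big\|\sum_it_i\phi_{\omega_i}\Big\|\ge c|t|.\tag{6.2}$$

A neuron has *type $j$* if $\omega\in O_j$ and $\varsigma_jA\ge1$. Under $\pi$, the amplitude is distributed as a product of two independent standard Gaussians. Its density is $\asymp|t|^{-1/2}e^{-|t|}$ for $|t|\ge1$. On type $j$, the pair $(t,\omega)=(|A|,\omega)$ therefore has $\mu$-density
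$$\asymp t^{-1/2}e^{-t(1-|\eta(\omega)|)}.\tag{6.3}$$
By (6.1), the density of $t$ on type $j$ is $\asymp t^{-d/2}$, and $\mathbb E[\operatorname{dist}(\omega,\hat\omega_j)^2\mid t]\le C/t$. The amplitude of a neuron without type has exponential tails. The same is true of neurons whose direction stays a fixed distance from all the $\hat\omega_j$.

**Lemma 6.1.** *$\mathcal Z_N\ge cN^{-S(d-3)/2}$.*

*Proof.* Write $T=T'+T''$, where $T'=|A|e_j$ on type $j$ and $T'=0$ on neurons without type. On type $j$ we have $\mathbb E[\|T''\|^2\mid t]\le Ct$. Since $d\ge5$, both $\mathbb E\|T'\|$ and $\mathbb E\|T''\|^2$ are finite.

Define $t_1,\dots,t_S$ by
$$\sum_jt_je_j=N\Phi\nu_\lambda+N\,\mathbb ET'-\sum_{i>S}T_i'.$$
Under $\mu^{\otimes N}$ we have $t_j/N\to|\hat c_j|$ in probability. Put $\beta_0=\min_j|\hat c_j|/3$. For large $N$, with probability at least $1/2$,
$$t_j\in[2\beta_0N,CN]\ \text{ for all }j,\qquad\max_{i>S}|A_i|<\beta_0N,\qquad\Big\|\sum_{i>S}T_i''-N\,\mathbb ET''\Big\|\le C\sqrt N.$$

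Given such neurons $i>S$, require each neuron $j\le S$ to have type $j$, with $\big||A_j|-t_j\big|\le\sqrt N$ and $\|T_j''\|\le C\sqrt N$. Each requirement has probability at least $cN^{(1-d)/2}$. Together they imply $N\|f_N-f_\lambda\|^2\le C$.

The $N!/(N-S)!$ placements of the $S$ distinguished neurons give disjoint events. Summing over them proves the lemma. ∎

For $\beta>0$, call a neuron *large* if $|A|>\beta N$.

**Lemma 6.2.** *If $\beta$ is small enough, then with $P_N$-probability tending to one there is a large neuron of each type.*

*Proof.* By (3.2) and Lemma 6.1, any event of $\mu^{\otimes N}$-probability $o(N^{-S(d-3)/2})$ is negligible under $P_N$. So we may assume that every large neuron has a type. By Theorem A we may also assume $|\langle\ell_j,f_N-f_\lambda\rangle|\le1$.

Suppose no large neuron has type $j$. Put $\xi_i=\langle\ell_j,T(\theta_i)\rangle1_{|A_i|\le\beta N}$. By (6.2),
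$$\sum_i\xi_i\ge N\langle\ell_j,f_N\rangle\ge N(\langle\ell_j,f_\mu\rangle+2).$$
Under $\mu^{\otimes N}$ we have $\mathbb E\xi_i\to\langle\ell_j,f_\mu\rangle$, $\mathbb E\xi_i^2\le C\sqrt N$, and $|\xi_i-\mathbb E\xi_i|\le C\beta N$.

Bennett's inequality (1962) bounds the probability that a sum of independent centered variables exceeds $t$ by $(\mathrm eV/(bt))^{t/b}$. Here $b$ bounds the summands and $V$ bounds the total variance. Taking $t=N$, the displayed event has probability at most $(C_\beta N^{-1/2})^{1/(C\beta)}$. This is negligible when $\beta$ is small. ∎

**Lemma 6.3.** *Let $E$ be a measurable set of configurations of $N-S$ neurons. The $P_N$-probability that there are $S$ large neurons, one of each type, whose deletion leaves a configuration in $E$ is at most $C\mu^{\otimes(N-S)}(E)$.*

*Proof.* Fix the $S$ indices and the other neurons. For fixed $\omega_j\in O_j$ and any $f\in H$, (6.2) gives
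$$\int_{\mathbb R^S}\exp\Big(-\frac1{2\lambda N}\Big\|\sum_j\varsigma_jt_j\phi_{\omega_j}-f\Big\|^2\Big)dt\le CN^{S/2}.$$
For $t>\beta N$, the density (6.3) is at most $CN^{-1/2}e^{-\beta N(1-|\eta|)}$. By (6.1), the integral of this bound over $O_j$ is at most $CN^{-d/2}$.

The $S$ large neurons thus contribute at most $CN^{S(1-d)/2}$ to the unnormalized measure in (3.2), whatever the other neurons are. There are at most $N^S$ choices of indices. Dividing by the bound of Lemma 6.1 proves the claim. ∎

### 6.3 Proof of Theorem D

Part (1) was proved in Section 6.1.

We have $\mu(|A|>t)\le Ct^{1-d/2}$. The largest of $N$ independent absolute amplitudes is therefore $O_P(N^{2/(d-2)})$, which is $o_P(N)$. By Lemmas 6.2 and 6.3, with probability tending to one there are exactly $S$ large neurons, one of each type. The same two lemmas then give part (3).

By Lemma 6.1 and the exponential tails, the directions of the large neurons converge to the $\hat\omega_j$. By part (3) and the law of large numbers, the other neurons contribute $f_\mu+o_P(1)$ to $f_N$. By Theorem A, the large neurons contribute $\Phi\nu_\lambda+o_P(1)$. The last inequality in (6.2) now gives part (2).

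The large neurons reproduce $f^*$ within $Ch^k+o_P(1)$, with $C$ independent of $\lambda$. Any set of fewer than $S$ neurons omits one of them. Its error is at least
$$\min_{\emptyset\ne I\subseteq\{1,\dots,S\}}\Big\|\sum_{j\in I}c_j\phi_{\omega_j^*}\Big\|-Ch^k-o_P(1),$$
and the minimum is positive. Hence $N_\delta=S$ for small $\delta$ and $\lambda$.

If $d\le4$, Theorem A(3) applies. The amplitude has exponential tails under $\mu_\lambda$, and $P_N\le C_\lambda\mu_\lambda^{\otimes N}$. This gives $\max_i|A_i|=O_P(\log N)$. ∎

## 7 Architectures and target functions

The two architectures represent the same functions, and weight decay induces the same total-variation penalty in both. Their equilibria differ as follows, for every finite teacher and $d\ge5$.

| | Plain | Normalized |
|---|---|---|
| Order of the squared error | $S\lambda^{(2d+1)/(d+2)}$ | $S\lambda^{(2d+1)/(d+2)}$ |
| Pruned width $N_\delta$ | $\asymp N\lambda^{2(d-1)/(d+8)}$ | $S$ |
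| Direction error of the kept neurons | $O(\lambda^{(d+2)/(d+8)})$ | $O(\lambda^{d/(d+2)})$ |
| Limit of $f_{\mu_\lambda}$ as $\lambda\to0$ | $f^*$ | $0$ |
| Minimizer of $\mathcal F_\lambda$ for small $\lambda$ | $\mu_\lambda$ | none |

The fourth row follows from $f_{\mu_\lambda}=f_\lambda-\Phi\nu_\lambda$. The fifth follows from (3.1), which shows that the infimum is attained exactly when $f_{\mu_\lambda}=f_\lambda$.

## 8 Open problems and outlook

### 8.1 Training time

The theorems describe equilibrium. They do not bound the time the dynamics needs to select the $S$ large neurons.

### 8.2 Effective thresholds

The temperature $\lambda_0$ comes from a compactness argument. Its dependence on $d$ and on the teacher is not determined here. Neither is the width needed as $\lambda\to0$.

### 8.3 Other data and architectures

Proposition 5.1 uses the radial symmetry of the profile. Biases and anisotropic inputs break this symmetry, and finite samples change the kernel. Without the skip connection, antipodal neurons must be distinguished. These cases, and the low-temperature behavior of the plain network for $d\le4$, are not covered.

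## Appendix A. The kernel

If $t\in[0,\pi]$ is the angle between $w$ and $w'$, the arc-cosine formula (Cho and Saul, 2009) gives
$$K(w,w')=\langle w,w'\rangle+\tfrac2\pi|w||w'|(\sin t-t\cos t).$$
This kernel is smooth off the diagonal of $\Omega\times\Omega$. Near the diagonal $t^2$ is smooth, and $\sin t-t\cos t$ is $t^3$ times a smooth function of $t^2$ equal to $1/3$ at zero. Hence, for $Y,Y'$ near $0$,
$$K\big((1,Y),(1,Y')\big)=1+\langle Y,Y'\rangle+\tfrac2{3\pi}\big\langle G(Y,Y')(Y-Y'),\,Y-Y'\big\rangle^{3/2},\tag{A.1}$$
where $G$ is a smooth matrix function with $G(0,0)=I$. Substituting $(Y,Y')=(hy,hz)$ gives the properties of $L_h$ used in Section 5.1. It also follows that $K\in C^{2,1}$, and that its derivatives of total order $m\ge3$ satisfy
$$|\nabla^mK(\omega,\omega')|\le C_m\operatorname{dist}(\omega,\omega')^{3-m}.\tag{A.2}$$

As an operator on $L^2(\tau)$, $K$ is a multiple of the square of the cosine transform. Its eigenvalue on spherical harmonics of even degree $l$ is
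$$c_d\Big(\frac{\Gamma((l-1)/2)}{\Gamma((l+d+1)/2)}\Big)^2$$
(Groemer, 1996; see also Bach, 2017). These numbers are positive and equal $c\,l^{-2s}(1+O(1/l))$. Thus $\Phi$ is injective, $\mathcal H=H^s(\Omega)$ with equivalent norms, and $\langle\psi,\psi'\rangle_{\mathcal H}=\int\psi K^{-1}\psi'\,d\tau$. Moreover,
$$K^{-1}=\kappa_0(1-\Delta_\Omega)^s+\mathsf B,\tag{A.3}$$
where $\kappa_0>0$ and $\mathsf B:H^{2s-1}\to L^2$ is bounded.

## Appendix B. Proof of Lemma 4.1

Use the chart $Y=hy$. By (4.2) and scaling, the blow-up of $\psi_h$ multiplied by $\chi(hy)$ is bounded in $H^s(\mathbb R^k)$. Since $s-k/2=3/2$, a subsequence converges weakly in $H^s$ and in $C^1_{\rm loc}$.

If $\varphi$ is supported in $B_{1/h}$, scaling also gives
$$\|\varphi^h\|_{H^m(\Omega)}\le C_mh^{k/2-m}\|\varphi\|_{H^m}\qquad(m\ge0).$$
So $\varphi^h$ satisfies (4.2), and by density it suffices to prove the limit for $\varphi\in C_c^\infty$.

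By Seeley (1967), $(1-\Delta_\Omega)^s$ is a classical pseudodifferential operator of order $2s$. Its principal symbol is the $2s$-th power of the Riemannian norm, which at $Y=0$ is $|\xi|^{2s}$. Freeze the symbol at $Y=0$ and use (A.3). The resulting errors are an operator of order $2s-1$ applied to $\varphi^h$, and operators of order $2s$ applied to the functions $Y_i\varphi^h$. Hence, in $L^2(\tau)$,
$$K^{-1}\varphi^h=\kappa_0h^{-2s}\chi(Y)\,\big((-\Delta)^s\varphi\big)(Y/h)+O(h^{k/2-2s+1}).$$

Pair this identity with $h^3\psi_h$. Since $\|\psi_h\|_{L^2}\le Ch^{k/2}$ and $2s=k+3$, the error contributes $O(h)$. By weak $L^2$ convergence, the main term tends to $\kappa_0v\int U(-\Delta)^s\varphi\,dy$. The lemma holds with $\kappa=\kappa_0v$. ∎

## Appendix C. A cutoff lemma

**Lemma C.1.** *If $U\in H^s(\mathbb R^k)$, $U(0)=1$ and $\nabla U(0)=0$, then $(U-1)\chi_\varepsilon\to0$ weakly in $H^s$ as $\varepsilon\to0$.*

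*Proof.* Convergence in $L^2$ is clear, so it suffices to bound $Q((U-1)\chi_\varepsilon)$. Put $W=\varepsilon^{-3/2}U(\varepsilon\,\cdot)$. Then
$$Q(W)=Q(U),\qquad Q\big((U-1)\chi_\varepsilon\big)=Q\big(\chi\cdot(W-W(0))\big).$$
Split $W=W_1+W_2$ into frequencies $|\xi|>1$ and $|\xi|\le1$. The function $W_1$ is bounded in $H^s$, hence in $C^1$, uniformly in $\varepsilon$. Each derivative of $W_2$ of order at least two is uniformly bounded by Cauchy–Schwarz, because $\int_{|\xi|\le1}|\xi|^{4-2s}d\xi<\infty$. Also $\nabla W_2(0)=-\nabla W_1(0)$ is bounded. So $W_2-W_2(0)$ is bounded in every $C^m(B_2)$, and $\chi\cdot(W-W(0))$ is bounded in $H^s$. ∎
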